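# A Short Existence Proof for Singular Synchronous Solutions in Neuronal Networks with Global Inhibition and Coupling Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a network in which identical excitatory relaxation oscillators interact through one inhibitory cell, with delayed step-function synapses. The cells are excitable, and each is assumed able to fire from rest when its input switches. A theorem of Ryu and Campbell states that, in the singular limit, a synchronous periodic solution exists if the inhibitory cell stays active long enough, the inhibitory delay is large enough, and the active phases of the two populations overlap. We give a short proof. Release from inhibition and arrival of excitation are treated as the same event, so one lemma describes both cell types, and Brouwer's fixed point theorem then closes the orbit. The thresholds are explicit, only the sum of the delays enters, and the overlap hypothesis is not needed. Stability and persistence away from the singular limit are not addressed.

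## 1. Introduction

Many brain rhythms, including the spindle rhythm of sleep [10], arise from a loop between excitatory and inhibitory neurons. A simple model of such a loop is the globally inhibitory network. It contains excitatory $E$-cells, which have no direct connections to one another, and a single $J$-cell, which they excite and which inhibits them all. If no cell oscillates in isolation, any rhythm must be sustained by the loop, so the time that signals take to travel around it matters.

These networks are often studied through singular solutions, which consist of slow motion along nullclines joined by instantaneous jumps. Somers and Kopell [9] used this description to explain synchronization of relaxation oscillators, and delays between oscillatory cells were treated in [1, 2]. Rubin and Terman [5, 6, 7] constructed synchronous and clustered solutions of globally inhibitory networks whose synapses have their own kinetics. Ryu and Campbell [8] replaced those kinetics by explicit delays, $\tau_E$ for excitation and $\tau_J$ for inhibition. Their main result [8, Theorem 3.2] gives a singular synchronous periodic solution under four hypotheses: the $E$-cells can fire on release from inhibition, the active phase of $J$ is sufficiently long, $\tau_J$ is sufficiently large, and the active phases overlap. (All statement numbers and comparisons refer to the arXiv version of [8].)

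The proof in [8] follows both populations simultaneously. It distinguishes two positions of the $E$-cells when inhibition arrives and three positions of $J$ when excitation ends, and it revisits the latter three to obtain a bound on the active phase. Three further constructions treat other arrangements of the delays and active phases. The argument shows that the cells can fire again. Periodicity also requires that they fire from the same points as before, which is asserted there without a separate argument.

Our proof follows one cell at a time. An $E$-cell released from inhibition and a $J$-cell receiving excitation both see their cubic nullcline lowered for a while. One lemma about this situation therefore serves for both, and the order of events in different cells need not be tracked. The lemma yields a continuous map of a rectangle into itself, and any fixed point gives a periodic solution.

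The firing mechanism and the escape-time estimate come from [7, 8]. Return maps are a standard tool in this subject; see, e.g., [3, 5]. Giving each cell its own time origin, so that only the delay around the loop remains, is the timeshift idea developed in [4]. A related input–output view of neurons in a ring appears in [11]. Apart from elementary facts about scalar differential equations, we use only Brouwer's theorem: *every continuous map of a closed rectangle into itself has a fixed point.*

Section 2 describes the model and defines singular solutions. Section 3 contains the analysis, with the existence proof in Section 3.2. Section 4 checks the hypotheses in an example, and Section 5 discusses the scope of the result.

## 2. The Models

We use the model of [8]. Time and delays are measured on the slow scale throughout.

### 2.1. Single cells

An isolated cell satisfies

$$
\epsilon x'=f(x,y),\qquad y'=g(x,y),
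$$

with $f$ and $g$ smooth. We call $y$ the *height* of the cell. The $x$-nullcline is cubic-shaped, and $f>0$ above it. Its left branch is a graph over $y\le y_L$ and its right branch is a graph over $y\ge y_R$, where $y_R<y_L$ are the heights of the knees. These graphs are continuous, and smooth away from the knees.

Restricting $g$ to the two branches gives functions $G_L(y)$ and $G_R(y)$. The cell is *excitable*: its only equilibrium lies on the left branch, at a height $y_F<y_L$, and

$$
G_R(y)<0\ \ (y\ge y_R),\qquad \operatorname{sign}G_L(y)=\operatorname{sign}(y_F-y)\ \ (y\le y_L). \tag{1}
$$

### 2.2. Synaptic coupling and network architecture

The network of $N\ge1$ identical $E$-cells and one $J$-cell is

$$
\begin{aligned}
\epsilon x_i'&=f(x_i,y_i)-g_{inh}\,s_J\,(x_i-x_{inh}), & y_i'&=g(x_i,y_i),\\
\epsilon x_J'&=f_J(x_J,y_J)-g_{exc}\,s_{tot}\,(x_J-x_{exc}), & y_J'&=g_J(x_J,y_J),
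\end{aligned}
$$

with inputs

$$
s_J(t)=H\big(x_J(t-\tau_J)-\theta\big),\qquad s_{tot}(t)=\frac1N\sum_{i=1}^N H\big(x_i(t-\tau_E)-\theta\big).
$$

Here $\tau_E,\tau_J\ge0$, $H$ is the Heaviside function, and the threshold $\theta$ separates the left branches from the right branches. Inhibition raises the cubic of an $E$-cell, and excitation lowers the cubic of $J$.

A solution is *synchronous* if all $E$-cells have the same trajectory. Both inputs then take only the values $0$ and $1$. As in the constructions of [8], each cell has the geometry of Section 2.1 for either value $s$ of its input. We write $y_L(s),y_R(s),y_F(s)$ for the corresponding heights of an $E$-cell, and add a superscript $J$ for the $J$-cell.

In a *singular solution* ($\epsilon=0$), each cell is at every time either *silent*, on the left branch of its current cubic, or *active*, on the right branch. Phases have positive length and include their initial instants, and only finitely many meet any bounded time interval. The usual rules apply [7, 8, 9]:

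1. The height is continuous. It satisfies $y'=G_L(y)$ in the silent phase and $y'=G_R(y)$ in the active phase, for the current input.
2. A silent cell jumps up, or *fires*, as soon as it is at or above the current left knee. An active cell jumps down as soon as it is at or below the current right knee.
3. $s_J(t)=1$ exactly when $J$ is active at time $t-\tau_J$, and $s_{tot}(t)$ is the fraction of $E$-cells active at time $t-\tau_E$.

Equilibria are not counted as periodic solutions.

## 3. Model Analysis

Call a cell *driven* when the lower of its two cubics is in force. Thus an $E$-cell is driven when $s_J=0$, and $J$ is driven when $s_{tot}=1$. For either cell type, let $L_\pm,R_\pm,F_\pm$ be the heights of the left knee, right knee and equilibrium, and let $G_L^\pm,G_R^\pm$ be the slow vector fields. The sign $+$ means driven and $-$ means undriven. In this notation both types satisfy

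$$
R_+<R_-,\qquad L_+<L_-,\qquad R_\pm<L_\pm,\qquad F_\pm<L_\pm .
$$

### 3.1. Dynamics with no delay

This subsection is not needed for the existence proof.

A silent cell moves toward an equilibrium below its left knee, and loss of drive only raises that knee. Hence *a cell can fire only at an instant when its drive switches on.*

It follows that both populations fire in any synchronous periodic solution. Indeed, by (1) and periodicity, a population that never fires is always silent. The other then has constant input and is always silent too. Both heights would solve scalar autonomous equations, which have no nonconstant periodic solutions.

These observations recover [8, Theorem 3.1].

**Theorem 3.1.** *If $\tau_E=\tau_J=0$, there is no singular synchronous periodic solution in the sense of Section 2.2.*

*Proof.* In such a solution $J$ fires at some time $t$. Its drive switches on at $t$, so the $E$-cells fire at $t$. Their drive therefore switches on at $t$, so $J$ jumps down at $t$. This is impossible, since phases have positive length. ∎

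### 3.2. Longer active phase for the $J$-cell

Consider a cell of either type with $L_+<F_-$. Fix any level $p\in[L_+,F_-)$, for instance $p=L_+$, and put

$$
m=\min(R_+,F_+),\qquad
\rho=\int_m^p\frac{d\eta}{G_L^-(\eta)},\qquad
\alpha_\pm(y)=\int_{R_\pm}^{\max(y,R_\pm)}\frac{d\eta}{|G_R^\pm(\eta)|}.
$$

The integrals are finite by (1). The *recovery time* $\rho$ is the time an undriven silent cell takes to climb from $m$ to $p$. The continuous functions $\alpha_\pm(y)$ give the time an active cell at height $y$ remains active under constant input.

**Lemma 3.1.** *Let the cell be active at time $0$, at a height $y\in[p,F_-]$. Let it be driven for $0\le t<d$, where $d>0$, and undriven afterwards.*

*(a) The cell is active on an interval $[0,A)$ and silent from then on. The function $A=A(y,d)$ is continuous, and*

$$
0<\min\big(d,\alpha_+(y)\big)\le A\le\alpha_+(y)+\alpha_-(y). \tag{2}
$$

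*(b) For $t>\max(A,d)+\rho$, its height $Y(y,d,t)$ is continuous in $(y,d,t)$ and lies in $(p,F_-]$.*

*Proof.* Let $\phi_t^\pm$ be the flow of $y'=G_L^\pm(y)$. Let $A$ be the time of the first jump down, and let $h$ be the height at time $\max(A,d)$.

If $d\ge\alpha_+(y)$, the cell jumps down at height $R_+$ and moves toward $F_+$ until time $d$. Both heights are below $L_+$, so it does not fire meanwhile. Thus

$$
A=\alpha_+(y),\qquad h=\phi^+_{d-A}(R_+). \tag{3}
$$

If $d\le\alpha_+(y)$, the drive ends when the cell is at the height $w\in[R_+,y]$ determined by $\alpha_+(w)=\alpha_+(y)-d$. Thus

$$
A=d+\alpha_-(w),\qquad h=\min(w,R_-). \tag{4}
$$

Since $\alpha_+$ is strictly increasing on $[R_+,\infty)$, the height $w$ depends continuously on $(y,d)$. So (3) and (4) are continuous, and both give $(A,h)=(d,R_+)$ when $d=\alpha_+(y)$. Hence $A$ and $h$ are continuous. The formulas also give (2) and $m\le h\le F_-$.

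From time $\max(A,d)$ on, the cell is silent and undriven. It moves toward $F_-<L_-$, so it never fires again, and

$$
Y(y,d,t)=\phi^-_{t-\max(A,d)}(h).
$$

This is continuous and at most $F_-$. Since $h\ge m$, it exceeds $\phi^-_\rho(m)=p$ when $t>\max(A,d)+\rho$. ∎

We now apply the lemma to both cell types, marking them by subscripts $E$ and $J$. Let $\tau=\tau_E+\tau_J>0$ and

$$
K=[p_E,\,y_F(1)]\times[p_J,\,y_F^J(0)].
$$

A point $(y,z)\in K$ specifies the heights at which the $E$-cells and $J$ fire. Inhibition returns to the $E$-cells a time $\tau$ after they fire, and $J$ is excited for as long as the $E$-cells were active. Accordingly, we define the lengths of the active phases of $E$ and $J$, respectively, as

$$
b=A_E(y,\tau),\qquad a=A_J(z,b).
$$

These are positive continuous functions on $K$, given explicitly by (3) and (4).

**Theorem 3.2.** *The network of Section 2 has a singular synchronous periodic solution if*

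*(i) $y_F(1)>y_L(0)$ and $y_F^J(0)>y_L^J(1)$, that is, $L_+<F_-$ for both cell types,*

*(ii) $a>\rho_E+\max(b-\tau,0)$ on $K$, and*

*(iii) $\tau>\rho_J+\max(b-a,0)$ on $K$.*

*With $a$ and $b$ evaluated at a suitable point of $K$, the period is $T=a+\tau_E+\tau_J$. Modulo $T$, the $E$-cells are active on $[0,b)$ and $J$ is active on $[\tau_E,\tau_E+a)$.*

*Proof.* Put $T=a+\tau$, a continuous function on $K$. Conditions (ii) and (iii) say exactly that

$$
T>\max(b,\tau)+\rho_E,\qquad T>\max(a,b)+\rho_J .
$$

By Lemma 3.1, the map

$$
(y,z)\longmapsto\big(Y_E(y,\tau,T),\;Y_J(z,b,T)\big)
$$

is continuous and sends $K$ into $K$. By Brouwer's theorem it has a fixed point $(y,z)$.

On $[0,T)$, let every $E$-cell follow the trajectory of the lemma with data $(y,\tau)$. On $[\tau_E,\tau_E+T)$, let $J$ follow the trajectory with data $(z,b)$, started at time $\tau_E$. Extend both with period $T$. The heights are continuous because $(y,z)$ is a fixed point. Each cell ends its cycle silent and above its knee $L_+$, so it fires when the next pulse of drive begins. Hence rules 1 and 2 hold, with the $E$-cells driven on $[0,\tau)$ and $J$ driven on $[\tau_E,\tau_E+b)$, modulo $T$.

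These are the drives that rule 3 prescribes. Modulo $T$, the $E$-cells are active on $[0,b)$, so $s_{tot}=1$ exactly on $[\tau_E,\tau_E+b)$. The $J$-cell is active on $[\tau_E,\tau_E+a)$, so $s_J=1$ exactly on $[\tau,T)$, and $s_J=0$ on $[0,\tau)$. ∎

By (2), we have $b\le B$, where $B$ is the value of $\alpha_+(F_-)+\alpha_-(F_-)$ for an $E$-cell. This gives [8, Theorem 3.2], with a threshold for the active phase that depends only on the $E$-cell and a threshold for the delay that depends only on $J$.

**Corollary 3.1 (the theorem of Ryu and Campbell).** *Assume (i). A singular synchronous periodic solution exists if the active phase of $J$ is long enough that $a>\rho_E+B$ on $K$, and $\tau_J$ is large enough that $\tau_E+\tau_J>\rho_J$.*

*Proof.* Since $b\le B<a$, we have $\max(b-\tau,0)\le B$ and $\max(b-a,0)=0$. So (ii) and (iii) hold. ∎

The following remarks compare the hypotheses with those of [8].

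**Remark 3.1.** Only the first inequality in (i) is listed in [8]. The second is used in the proof there, when $J$ recovers to a point above the left knee of its excited cubic. Stating it loses nothing, because both inequalities are necessary. By (1), a height can increase only while it is below the current equilibrium, so a nonconstant periodic height stays below $\max(F_+,F_-)$. By Section 3.1 each cell fires, which requires a height of at least $L_+>F_+$. Hence $L_+<F_-$.

**Remark 3.2.** No overlap hypothesis was used. The two active intervals in Theorem 3.2 lie in $[0,T)$, so they overlap exactly when $\tau_E<b$. Either delay may vanish. In particular, the case $\tau_J=0$ gives the existence statement of [8, Corollary 3.1].

**Remark 3.3.** Suppose that, throughout $K$, one cell type stays active until its drive ends. Then only (4) is used for that type. We may take $m=R_+$ for it, and its driven left branch plays no role. This has two consequences.

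First, Corollary 3.1 remains valid if excitation moves the equilibrium of $J$ to the middle branch, since $a>b$ there.

Second, the proof in [8] concerns the case $b\ge\tau$. In that case, with $p_E=y_L(0)$ and $m=y_R(0)$, the time $\rho_E$ is the escape time $\tau_{esc}$ of [8], and $b-\tau$ is the time denoted there by $\tau_E^*$. So (ii), required at each point of $K$, is the bound $\tau_a^J>\tau_{esc}+\tau_E^*$ that [8] derives in three separate cases. The period formula also agrees with [8].

**Remark 3.4.** The $J$-cell cannot jump down above its knee $R_-$. If $p_J>R_-$, then for all delays

$$
a\ge\int_{R_-}^{p_J}\frac{d\eta}{\max\big(|G_R^+(\eta)|,|G_R^-(\eta)|\big)},
$$

with all quantities taken for $J$. Slowing $J$ on its right branches therefore makes $a$ as large as desired without changing $\rho_E$, $\rho_J$ or $B$. Choosing $p_J$ near $y_F^J(0)$ restricts the hypothesis on $a$ to firings from near rest, at the cost of a larger $\rho_J$.

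### 3.3. Longer active phase for the $E$-cells

Theorem 3.2 does not require $a\ge b$, so this case needs no new construction.

**Corollary 3.2.** *Assume (i). A singular synchronous periodic solution exists if $a>\rho_E$ on $K$ and $\tau_E+\tau_J>\rho_J+B$, whichever population has the longer active phase.*

*Proof.* Since $b\le B<\tau$, we have $\max(b-\tau,0)=0$ and $\max(b-a,0)\le B$. So (ii) and (iii) hold. ∎

**Remark 3.5.** Unlike [8, Theorem 3.3 and Corollary 3.2], this statement keeps a lower bound on the active phase of $J$. Some such bound is unavoidable when $y_R(1)<y_L(0)$.

To see this, consider any synchronous periodic solution. Per period, the drive of each population switches on as often as the other population fires. By Section 3.1, the two populations therefore fire equally often, and every onset of drive causes a firing. Exactly one inhibitory pulse thus separates consecutive firings of an $E$-cell. That cell jumps down at a height of at most $y_R(1)$, and without inhibition it cannot then rise above $M=\max(y_R(1),y_F(0))<y_L(0)$. Hence each active phase of $J$ lasts at least as long as the inhibited climb from $M$ to $y_L(0)$, however long the $E$-cells stay active.

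## 4. A Simple Example

We check the hypotheses by hand for the cells of [8, Section 4.1.1], with step-function synapses. Let $\sigma(x)=\tanh(10(x+1.1))$ and

$$
f=f_J=3x-x^3+y,\qquad g=1-5\sigma(x)-y,\qquad g_J=-5\sigma(x)-y,
$$

with $g_{inh}=g_{exc}=1$, $x_{inh}=-3$, $x_{exc}=3$ and $\theta=-0.5$. In terms of $\kappa=\frac43\sqrt{2/3}\approx1.089$, the knees have the following heights.

| Cell | $R_+$ | $L_+$ | $R_-$ | $L_-$ |
|---|---|---|---|---|
| $E$ | $-2$ | $2$ | $3-\kappa$ | $3+\kappa$ |
| $J$ | $-3-\kappa$ | $-3+\kappa$ | $-2$ | $2$ |

On the right branches $0.999<\sigma<1$. So $-G_R$ lies between $y+3.99$ and $y+4$ for $E$, and between $y+4.99$ and $y+5$ for $J$. On each left branch, $G_L$ decreases strictly from $+\infty$ to a negative value at the knee. Thus (1) holds.

Where $x\le-1.6$ we have $\sigma<-0.999$, so $G_L>5.99-y$ for $E$ and $G_L>4.99-y$ for $J$. This region contains the driven left branches up to height $R_+$. It also contains the undriven left branches up to height $2$ for $E$ and height $0$ for $J$. Hence (i) holds, $m=R_+$ for both types, and we may take $p_E=2$ and $p_J=0$. Then

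$$
\rho_E<\ln\frac{7.99}{3.99}<0.7,\qquad \rho_J<\ln\frac{9.08}{4.99}<0.6 .
$$

Let $\tau\ge0.7$. An $E$-cell that stays active until time $\tau$ is then below $8.08e^{-0.7}-3.99<R_-$, so it jumps down at once. Therefore $b=\min(\tau,\alpha_+(y))$, where

$$
\ln3<\alpha_+(y)<\ln\frac{8.08}{1.99}<1.5 .
$$

For $J$ we have $\alpha_+(z)>\ln\big(5/(2-\kappa)\big)>1.5>b$, so (2) gives $a\ge b\ge0.7$. Conditions (ii) and (iii) reduce to $a>\rho_E$ and $\tau>\rho_J$, and both hold.

A singular synchronous periodic solution thus exists for every $N$ whenever $\tau_E+\tau_J\ge0.7$. This sufficient bound does not reach the simulations of these cells in [8], which use a total delay of $0.25$ in slow time.

## 5. Discussion

In the solution constructed here, each population recovers while the signal is elsewhere in the loop. The $E$-cells recover during the inhibitory pulse, whose length is the active phase of $J$. The $J$-cell recovers during the round-trip delay. Conditions (ii) and (iii) say that these two intervals are long enough, after subtracting any part in which the cell is still active or driven.

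Like [8, Theorem 3.2], our result concerns the existence of singular solutions. Brouwer's theorem gives neither uniqueness nor stability, and we make no claim about the separate stability discussion in [8]. Stability would require estimates for perturbations that separate the $E$-cells. Persistence for $\epsilon>0$ would require control of the delayed jumps.
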